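# Limits of Monotonicity in Service Rate Control for Jobs with Decaying Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a job loses value during service, it is natural to expect the server either to try harder or to give up as time passes. In the model of Master and Bambos, the optimal service rate is always monotone in the backlog and is sometimes monotone in the residual value. We show how far such results can be taken. First, every matrix of positive rates that is non-decreasing in the backlog is a submatrix of the optimal policy of some system with linear holding cost. Some three-column matrices occur only when the initial value is exponential in the number of rows. Second, we bound the price of imposing monotonicity in the residual value. A policy that gives up can always secure half of the optimal saving over letting the jobs expire. No larger fraction can be guaranteed, even if both monotone directions are allowed. With $k$ monotone runs per job, the worst-case relative shortfall is $\Theta(1/k)$. Finally, serving a job at the best constant rate adds at most $\gamma=0.2528\ldots$ times the sum of its initial reward and its avoidable holding cost, and $\gamma$ is best possible.

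## I. Introduction

Streamed packets, diagnostic tests and perishable goods can all lose value while they are processed. An operator who can pay for faster service must decide how effort should respond to this decay. Monotone rules are attractive because they are easy to explain and to implement.

There is a long line of work on when such rules are optimal. For queues without decay, the optimal rate increases with the backlog under broad conditions [3], [4]. Master and Bambos [1] prove the same for a finite batch of jobs whose value decays during service. They also give sufficient conditions for the rate to fall as a job ages ("giving up") or to rise ("trying harder"). For a constant reward one of the two always happens, and [2] develops this dichotomy for wireless power control. A numerical example in [1] shows that both can fail for other rewards. This leaves open how irregular an optimal policy can be, and how much the irregularity is worth.

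For the first question, we show that backlog monotonicity is the only restriction on which submatrices of positive rates can occur, when the reward and the service cost may be chosen freely (Theorem 1). The initial value needed can be exponential (Theorem 2). The closest precedents we know are in growth theory. Boldrin and Montrucchio [5] realize arbitrary smooth dynamics as optimal policies, and Sorger [6] shows that complicated dynamics restrict the discount factor. Here a single reward sequence must steer all backlog levels at once.

For the second question, we measure a job's expected cost against two baselines. Its *gain* is the saving over letting it expire. Its *loss* is the excess over serving it for free in one slot. Example 3 and Theorems 3–5 give the following worst-case ratios for the best policy in each class.

| Policy class | Gain / optimal gain | Loss / optimal loss |
|---|---|---|
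| Gives up | exactly $1/2$ | unbounded |
| Tries harder | $0$ | between $1.338$ and $2$ |
| Either direction | exactly $1/2$ | at most $2$ |
| $k$ monotone runs | $1-\Theta(1/k)$ | $1+\Theta(1/k)$ |

Theorem 5 also gives the exact additive price of ignoring the residual value.

These bounds are related to optimal stopping, where a rate corresponds to an acceptance probability. Our guarantee for the gain adapts the threshold argument for the prophet inequality [7], [8]. Example 2 uses the rare large reward familiar from that literature and from the factor of two between static and dynamic prices [9]. Other work treats rules with few thresholds [10], observation costs [11] and discounted rewards [12], in each case against a prophet. Our benchmark is the optimal policy, and the competing policies may change their rate in every slot. We know of no earlier bounds on the price of monotonicity in the model of [1].

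Sec. II sets up the model and Sec. III gives three examples. Sec. IV treats exact structure and Sec. V treats approximation. Sec. VI lists what remains open, and Sec. VII concludes.

## II. System Model and Optimal Control

We use the model of [1]. One server processes $B$ jobs in order. Each job enters service with value $V$. In state $(b,v)$ there are $b$ jobs left and the job in service has value $v$. The controller picks a rate $s$ from a finite set $\mathcal S\subseteq[0,1]$ and pays $h(b)+c(s)$. With probability $s$ the job completes and earns $r(v)$. Otherwise its value drops by one, and at value zero it is ejected. A policy maps states to $\mathcal S$, and the objective is the expected total cost.

The data are *admissible* if $h,c\ge0$, $r>0$, and all three functions are non-decreasing. Let $\underline s=\min\mathcal S$. Moving a constant from $c$ to $h$ changes no cost, so we assume throughout that $c(\underline s)=0$. Define

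$$\phi(x)=\max_{s\in\mathcal S}\{sx-c(s)\},\qquad \psi(x)=x-\phi(x)=\min_{s\in\mathcal S}\{c(s)+(1-s)x\}.$$

Both functions are non-decreasing, 1-Lipschitz, and non-negative for $x\ge0$. The function $\psi$ is concave. Let $g(x)$ be the least maximizer in $\phi(x)$.

By [1, Propositions 1–3], $g$ is non-decreasing and the optimal policy is $\mu(b,v)=g(x(b,v))$, where $\sigma(b,0)=0$ and

$$x(b,v)=r(v)+\sigma(b,v-1),\qquad \sigma(b,v)=\sigma(b,v-1)+h(b)-\phi(x(b,v)).\tag{1}$$

The optimal rates at $(b,v)$ are exactly the maximizers in $\phi(x(b,v))$. By [1, Theorem 1], $\mu$ is non-decreasing in $b$.

Every policy starts job $b$ in state $(b,V)$, so the total cost is a sum over jobs. Fix $b$, and number the slots of this job by $t=V+1-v$. A *schedule* is a vector $a\in\mathcal S^V$. It reaches slot $t$ with probability $P_t(a)=\prod_{u<t}(1-a_u)$. Completing the job in slot $t$, instead of letting it expire, saves

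$$R_t=r(V+1-t)+(V-t)h(b).$$

Put $R_{V+1}=0$ and $w_t=R_t-R_{t+1}\ge0$. When $h=0$, every non-negative vector $w$ with $w_V>0$ comes from an admissible reward.

**Definition 1.** The *gain* and the *loss* of a schedule are

$$G(a)=\sum_{t=1}^V P_t(a)\,[a_tR_t-c(a_t)],\qquad L(a)=\sum_{t=1}^V[P_t(a)c(a_t)+P_{t+1}(a)w_t].$$

A *run* is an interval of slots on which $a$ is monotone. It *gives up* if $a$ is non-increasing there, and it *tries harder* if $a$ is non-decreasing there. A schedule has $k$ runs if its slots can be partitioned into at most $k$ runs.

Telescoping gives $G(a)+L(a)=R_1$. The job's expected cost is

$$Vh(b)-G(a)=L(a)+h(b)-r(V).$$

In particular, for $h=0$ the gain is the expected reward net of service costs.

Write $x_t=x(b,V+1-t)$. The optimal schedule is $s_t=g(x_t)$, with gain $G^*$ and loss $L^*$. The optimal gain from slot $t$ onward is $Y_t=vh(b)-\sigma(b,v)$, where $v=V+1-t$. From (1),

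$$x_t=R_t-Y_{t+1},\qquad Y_t=Y_{t+1}+\phi(x_t),\qquad Y_{V+1}=0,\qquad G^*=Y_1.\tag{2}$$

Equivalently,

$$x_V=w_V,\qquad x_t=w_t+\psi(x_{t+1})\quad(t<V),\qquad L^*=\psi(x_1).\tag{3}$$

Hence $x_t\ge0$, and $Y_t$ is non-increasing.

## III. Examples

The following systems illustrate three ways in which a monotone rule can fail. Each has $h=0$, so the number of jobs plays no role.

**Example 1 (alternation).** For an integer $k\ge1$, take

$$V=4k,\qquad \epsilon=\frac1{8k},\qquad \mathcal S=\{\epsilon,2\epsilon\},\qquad c(2\epsilon)=\epsilon.$$

The faster rate is strictly better exactly when $x>1$. Prescribe $x_t=1+(-1)^t\epsilon/2$ and solve (3) for $w$. For odd $t$ we get $w_t=-\epsilon+\phi(1+\epsilon/2)=\epsilon^2$. For even $t$ we also get $w_t>0$. The reward is therefore admissible, and the optimal rate changes in every slot.

**Example 2 (a late burst).** For an integer $n\ge2$, put $H=n^{n+1}+2$, $\epsilon=1/(nH)$ and $f=1-1/n$. Take

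$$V=n+1,\qquad \mathcal S=\{\epsilon,f\},\qquad c(f)=f(H-1),\qquad r(1)=1,\qquad r(v)=H\quad(v\ge2).$$

In each of the first $n$ slots, the term $a_tR_t-c(a_t)$ equals $1/n$ at the slow rate and $f$ at the fast rate. In the last slot it equals $\epsilon$ or $-fn^{n+1}$, respectively. Using the fast rate in slot $n$ alone shows that

$$G^*\ge 2f(1-1/H).\tag{4}$$

**Example 3 (giving up can be very costly).** For $0<\epsilon<1$, take $V=2$, $\mathcal S=\{1-\epsilon,1\}$, $c(1)=1$ and $r\equiv\epsilon^{-2}$. The schedule $(1-\epsilon,1)$ has loss $\epsilon$. Each of the three schedules that give up has loss $1$.

## IV. Patterns in the Optimal Policy

Example 1 shows that one row of $\mu$ can oscillate. We now show that many rows can be prescribed together.

**Definition 2.** A *pattern* is an $n\times m$ matrix $Q$ with entries in $(0,1]$ such that $Q_{ij}\le Q_{i+1,j}$. The policy $\mu$ *contains* $Q$ if $\mu(b_i,v_j)=Q_{ij}$ for some $b_1<\dots<b_n$ and $v_1<\dots<v_m$.

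The recursion (1) makes sense for arbitrary real-valued $r$ and $c$. If all rates are positive, this freedom produces no new policies.

**Proposition 1.** *Let $\underline s>0$, and let $r$ and $c$ be real-valued with $c(\underline s)=0$. For large $\Lambda$, the data*

$$r'(v)=r(v)+\Lambda+\Lambda\underline s\,(v-1),\qquad c'(s)=c(s)+\Lambda(s-\underline s)$$

*are admissible and give the same maximizing rates in every state.*

*Proof.* Admissibility for large $\Lambda$ is immediate. Using primes for the new data, we have $\phi'(x+\Lambda)=\phi(x)+\Lambda\underline s$, with the same maximizers. Induction in (1) gives $\sigma'(b,v)=\sigma(b,v)-\Lambda\underline s\,v$ and $x'(b,v)=x(b,v)+\Lambda$. ∎

We may therefore use $r(v)$ to translate the whole column $x(\cdot,v)$ as we please. Rows that are served slowly drift apart, while rows that are served quickly stay close together. This lets us set the gaps between rows.

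**Theorem 1.** *Let $Q$ be an $n\times m$ pattern with distinct entries $\rho_1<\dots<\rho_K$, and let $\alpha=\lceil1/\rho_1\rceil$. There is an admissible system with*

$$h(b)=b,\qquad B=2^n,\qquad V\le6\alpha m\,2^n4^K$$

*whose optimal policy contains $Q$. Its rates are $\rho_1,\dots,\rho_K$ and one smaller positive rate. The optimal rate is unique at each of the $nm$ selected states.*

*Proof.* We first use real-valued data and take the extra rate to be $\rho_0=0$. Put

$$A=2^{n+3}\alpha,\qquad N=4^{K-1}A,\qquad b_i=2^i,\qquad v_j=j(2N+1),\qquad V=v_m.$$

Then $V\le3mN$, which is the stated bound.

*Service costs.* Let $\theta_k=-4^{K-k}A$ for $0\le k\le K$. Define

$$c(\rho_0)=0,\qquad c(\rho_{k+1})-c(\rho_k)=\theta_k(\rho_{k+1}-\rho_k)\quad(0\le k<K).\tag{5}$$

For $k\ge1$, the rate $\rho_k$ is the unique maximizer on $(\theta_{k-1},\theta_k)$. The function $\psi$ has slope $1$ below $\theta_0$, and slopes in $[0,1-\rho_1]$ above it.

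*Gaps between rows.* For $1\le i<n$, let

$$d_i(v)=2^{-i}\,[\sigma(b_{i+1},v)-\sigma(b_i,v)].$$

Then $d_i(0)=0$ and $x(b_{i+1},v)-x(b_i,v)=2^id_i(v-1)$. By (1),

$$d_i(v)=1+2^{-i}\,[\psi(x(b_{i+1},v))-\psi(x(b_i,v))].$$

Thus $0\le d_i(v)\le1+d_i(v-1)$ always. Moreover,

$$d_i(v)=1+d_i(v-1)\qquad\text{if }x(b_{i+1},v)\le\theta_0,\tag{6}$$

$$d_i(v)\le1+(1-\rho_1)d_i(v-1)\qquad\text{if }x(b_i,v)\ge\theta_0.\tag{7}$$

We build the columns in order. Set $v_0=0$. Suppose that $r$ has been chosen up to $v_{j-1}$ and that $d_i(v_{j-1})\le2N$ for all $i$.

*A concave target for column $j$.* If $Q_{ij}=\rho_k$, put $u_i=4^{K-k}A$. Then $N\ge u_1\ge\dots\ge u_n\ge A$, and it suffices to place $x(b_i,v_j)$ in $(-4u_i,-u_i)$. Define

$$y(b)=\min_{1\le l\le n}3u_l\Big(\frac b{2^{l+1}}-1\Big).$$

At $b=b_i$, the terms with $l<i$ are non-negative, the term $l=i$ equals $-3u_i/2$, and the terms with $l>i$ exceed $-3u_i$. Hence

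$$-3u_i\le y(b_i)\le-\tfrac32u_i.\tag{8}$$

The function $y$ is concave and increasing. Its chord slopes $\lambda_i=2^{-i}[y(b_{i+1})-y(b_i)]$ satisfy

$$3N/4\ge\lambda_1\ge\dots\ge\lambda_{n-1}>0.$$

*Steering the gaps.* For $\ell=2N,\dots,1$ in turn, let $I$ be the number of indices $i$ with $\lambda_i\ge\ell$. Choose $r(v_j-\ell)$ so that $x(b_{I+1},v_j-\ell)=\theta_0$. At this step, gap $i$ obeys (6) if $\ell\le\lambda_i$, and it obeys (7) otherwise.

So gap $i$ first obeys (7) for at least $N$ steps. After these steps it is at most

$$1/\rho_1+2N(1-\rho_1)^N\le3\alpha,$$

because $N(1-\rho_1)^N\le1/\rho_1$. It then grows by exactly one in each of the remaining $\lfloor\lambda_i\rfloor$ steps. Therefore $|d_i(v_j-1)-\lambda_i|\le3\alpha$.

Now choose $r(v_j)$ so that $x(b_1,v_j)=y(b_1)$. Summing the errors in the gaps gives

$$|x(b_i,v_j)-y(b_i)|\le3\alpha2^n<A/2\le u_i/2.$$

By (8), $x(b_i,v_j)\in(-4u_i,-u_i)$. Also $d_i(v_j)\le1+3N/4+3\alpha\le2N$, so the construction can continue with the next column.

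*Admissibility.* Keep $r$ and the $\theta_k$ fixed, raise $\rho_0$ to a small positive number, and define $c$ by (5). Each $x(b,v)$ is continuous in $\rho_0$, so the finitely many strict inequalities above persist. Proposition 1 completes the proof. ∎

By taking $\Lambda$ large, we can also make the ratio of any two increments of the reward as close to $1$ as we wish. In contrast, an exactly affine reward makes every row of $\mu$ monotone, since (3) then iterates one non-decreasing map.

The exponential value of $V$ cannot be avoided. For rates $\rho_1<\dots<\rho_{n+2}$ in $(0,1]$, define the $n\times3$ *leapfrog pattern* by $Q_{ij}=\rho_k$, where $k\in\{i,i+1,i+2\}$ and $k\equiv j\pmod3$. For $n=4$ it is

$$\begin{pmatrix}\rho_1&\rho_2&\rho_3\\ \rho_4&\rho_2&\rho_3\\ \rho_4&\rho_5&\rho_3\\ \rho_4&\rho_5&\rho_6\end{pmatrix}.$$

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 2.** *Let $n\ge4$. If the optimal policy of an admissible system contains a leapfrog pattern with $n$ rows, then $V>F_{n+1}$ and $\underline s<1/F_{n+1}$.*

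*Proof.* By (1), $x(b,v)=f_v(h(b))$, where $f_1\equiv r(1)$ and

$$f_{v+1}(\eta)=\eta+\psi(f_v(\eta))+r(v+1)-r(v).$$

The function $\psi$ is concave with slopes in $[0,1-\underline s]$. By induction, each $f_v$ with $v\ge2$ is concave, with slopes between $1$ and $\sum_{l=0}^{v-2}(1-\underline s)^l$.

Suppose the pattern occurs in rows $b_i$ and columns $v_j$, and read column indices modulo 3. Consecutive rows differ, so $h(b_i)<h(b_{i+1})$. No column is constant, so every $v_j\ge2$.

For $i<n$, let $D_i^j$ be the chord slope of $f_{v_j}$ on $[h(b_i),h(b_{i+1})]$. Set $D_n^j=D_{n+1}^j=1$. Then $D_i^j$ is non-increasing in $i$.

Between rows $i$ and $i+1$, column $i$ jumps from $\rho_i$ to $\rho_{i+3}$. The other two columns stay at $\rho_{i+1}$ and $\rho_{i+2}$. A larger rate requires a strictly larger $x$, so

$$x(b_i,v_i)<x(b_i,v_{i+1})\le x(b_{i+1},v_{i+1})<x(b_i,v_{i+2})\le x(b_{i+1},v_{i+2})<x(b_{i+1},v_i).$$

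Comparing increments and dividing by $h(b_{i+1})-h(b_i)$ gives

$$D_i^i>D_i^{i+1}+D_i^{i+2}\ge D_{i+1}^{i+1}+D_{i+2}^{i+2}\qquad(1\le i<n).$$

Backward induction yields $D_1^1>F_{n+1}$. The upper bound on slopes gives $D_1^1\le V-1$ and $\underline s\,D_1^1\le1$. ∎

For a leapfrog pattern with entries in $[1/2,1]$, the least possible $V$ therefore lies between $F_{n+1}$ and $576\cdot8^n$. The extra slow rate in Theorem 1 is also necessary for this pattern.

## V. The Price of Monotonicity

We next ask how well simple schedules approximate the optimal one. The results concern one job, and the guarantees extend to the whole batch by summing over $b$. We begin with a standard dynamic programming identity.

**Proposition 2.** *Let $\Delta_t(s)=\phi(x_t)-sx_t+c(s)\ge0$. Every schedule satisfies*

$$G^*-G(a)=L(a)-L^*=\sum_tP_t(a)\Delta_t(a_t).$$

*If $a_t=g(y)$, then $\Delta_t(a_t)\le(a_t-s_t)(y-x_t)$.*

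*Proof.* Write $P_t=P_t(a)$. By (2),

$$P_t\Delta_t(a_t)=P_tY_t-P_{t+1}Y_{t+1}-P_t[a_tR_t-c(a_t)].$$

Summing over $t$ gives the identity. The last claim follows from $a_ty-c(a_t)\ge s_ty-c(s_t)$. ∎

**Theorem 3.** *Let $k\ge1$ be an integer.*

*(a) Every job has a schedule with $k$ runs, all giving up, such that $G(a)\ge\frac k{k+1}G^*$.*

*(b) Every job has a schedule with $k$ runs, all trying harder, such that $L(a)\le\frac{k+1}kL^*$.*

*(c) In Example 1, every schedule with $k$ runs, in any directions, satisfies*

$$G(a)\le\Big(1-\frac1{350k}\Big)G^*,\qquad L(a)\ge\Big(1+\frac1{350k}\Big)L^*.$$

*Proof.* (a) If $G^*=0$, use the constant rate $\underline s$. Otherwise put $\delta=G^*/(k+1)$ and

$$z_t=\delta\min\{k,\max\{1,\lfloor Y_{t+1}/\delta\rfloor\}\},\qquad a_t=g(R_t-z_t).$$

The sequence $z_t$ is monotone and takes at most $k$ values. Wherever it is constant, $a_t$ is non-increasing because $R_t$ is.

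Let $Z_t$ be the gain of $a$ from slot $t$ onward, given that this slot is reached. Then $Z_{V+1}=0$ and

$$Z_t=\phi(R_t-z_t)+a_tz_t+(1-a_t)Z_{t+1}.$$

Since $\phi(R_t-z_t)+a_tz_t\ge\underline sR_t+(a_t-\underline s)z_t\ge0$, every $Z_t$ is non-negative. We show by backward induction that $Z_t\ge Y_t-\delta$.

If $Y_{t+1}\ge\delta$, then $Y_{t+1}-\delta\le z_t\le Y_{t+1}$. Monotonicity of $\phi$ and the induction hypothesis give

$$Z_t\ge\phi(x_t)+Y_{t+1}-\delta=Y_t-\delta.$$

If $Y_{t+1}<\delta$, then $z_t=\delta$. Because $\phi$ is 1-Lipschitz,

$$Z_t\ge\phi(R_t-\delta)\ge\phi(x_t)-(\delta-Y_{t+1})=Y_t-\delta.$$

Taking $t=1$ proves (a).

(b) Put $p_t=P_t(s)$, $M_t=p_{t+1}x_t$ and $\delta=L^*/k$. Since $\psi(x_t)\ge(1-s_t)x_t$, equation (3) gives

$$L^*\ge M_1\ge\dots\ge M_V\ge0.$$

Partition the slots into at most $k$ intervals, on each of which $M_t$ varies by at most $\delta$. Let $a_t$ be the largest $s_u$ over slots $u\le t$ in the interval of $t$. Then $a$ tries harder on each interval, and $a_t\ge s_t$.

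If $u$ attains this maximum, then $a_t=g(x_u)$ and $p_{t+1}x_u\le M_u\le M_t+\delta$. When $p_{t+1}>0$, Proposition 2 therefore gives

$$P_t(a)\Delta_t(a_t)\le\delta\,\frac{P_t(a)(a_t-s_t)}{p_{t+1}}=\delta\left(\frac{P_t(a)}{p_t}-\frac{P_{t+1}(a)}{p_{t+1}}\right).$$

When $p_{t+1}=0$, either $a_t=s_t=1$ or $P_t(a)=0$, so the left side vanishes. The sum telescopes to $L(a)-L^*\le\delta$.

(c) With only two rates, the schedule consists of at most $2k$ constant stretches. The optimal schedule alternates, so on each stretch the agreements with it exceed the disagreements by at most one. Among the $4k$ slots there are thus at least $k$ disagreements.

Each disagreement has $\Delta_t=\epsilon^2/2$. Each slot is reached with probability at least $(1-\frac1{4k})^{4k-1}\ge1/e$. Hence

$$G^*-G(a)=L(a)-L^*\ge\frac{k\epsilon^2}{2e}=\frac1{128ek}>\frac1{350k}.$$

Finally, $0<L^*\le x_1<1$ and $0<G^*=\sum_t\phi(x_t)\le4k\cdot2\epsilon=1$. ∎

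Thus $\Theta(1/\eta)$ runs are necessary and sufficient for relative error $\eta$ in the worst case, under either criterion. For $k=1$, the policy in (b) is $\max_{u\ge v}\mu(b,u)$, which is monotone in the backlog as well.

For a single run, the bound in (a) is exact.

**Theorem 4.** *The infimum over admissible systems with $G^*>0$ of $\max_aG(a)/G^*$, where $a$ ranges over schedules that are monotone in either direction, is $1/2$. The same holds if $a$ must give up.*

*Proof.* Theorem 3(a) gives the lower bound. For the upper bound, consider Example 2.

A schedule that gives up is fast for its first $j\ge0$ slots and slow afterwards. The fast slots contribute at most $\sum_{t\le j}P_tf=1-P_{j+1}$ to the gain. The slow slots contribute at most $P_{j+1}(1+\epsilon)$. The gain is therefore at most $1+\epsilon$.

Any other monotone schedule is fast in the last slot. Among the first $n$ slots, the slow ones contribute at most $1$ in total, and so do the fast ones. The last slot is reached with probability at least $n^{-n}$, so it contributes at most $-fn\le-1$. The gain is at most $1$.

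By (4), the ratio is at most $(1+\epsilon)/[2f(1-1/H)]$. This tends to $1/2$ as $n\to\infty$. ∎

The simplest schedules ignore the residual value altogether. Their price is governed by the following constant.

**Definition 3.** Let $\zeta_*=0.558\ldots$ be the root in $(0,1)$ of $2/\zeta+\ln\zeta=3$, and let

$$\gamma=(1-\zeta_*)e^{-\zeta_*}=0.2528\ldots$$

**Lemma 1.** *For $a\in[0,1]^n$, let $\Phi_n(a)=\sum_{t=1}^nP_t(a)\,a_t(1-a_t)^n$. Then $\Phi_n(a)\le\gamma$. Moreover, there are vectors $a^{(n)}\in(0,\frac1{n+1}]^n$ with $\Phi_n(a^{(n)})\to\gamma$.*

*Proof.* The function $2/\zeta+\ln\zeta$ is strictly decreasing on $(0,1]$. For $u\in[0,1]$, let $\zeta(u)\in[\zeta_*,1]$ solve $2/\zeta+\ln\zeta=2+u$. Put $\Gamma(u)=(1-\zeta(u))e^{-\zeta(u)}$. Then $\Gamma(0)=0$ and $\Gamma(1)=\gamma$, and differentiation gives

$$\Gamma'(u)=\zeta(u)^2e^{-\zeta(u)}=\max_{y\ge0}\,y\,(e^{-y}-\Gamma(u)).$$

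The second equality holds because $(1-y)e^{-y}-\Gamma(u)$ changes sign only at $y=\zeta(u)$, from positive to negative.

Let $y(\tau)\ge0$ be bounded and piecewise continuous on $[0,1]$, and let $p(\tau)=\exp(-\int_0^\tau y)$. At continuity points of $y$,

$$-\frac d{d\tau}\,[p(\tau)\Gamma(1-\tau)]\ge p(\tau)y(\tau)e^{-y(\tau)}.$$

Integrating gives $\int_0^1pye^{-y}\,d\tau\le\gamma$, with equality for $y(\tau)=\zeta(1-\tau)$.

If every $a_t<1$, take $y=-n\ln(1-a_t)$ on $(\frac{t-1}n,\frac tn]$. The integral is then exactly $\Phi_n(a)$, which proves the bound. Continuity covers the remaining vectors.

For $a_t^{(n)}=\zeta(1-t/n)/(n+1)$, the corresponding step functions converge uniformly to $\zeta(1-\tau)$. Hence $\Phi_n(a^{(n)})\to\gamma$. ∎

**Theorem 5.** *(a) Every job has a constant schedule whose expected cost exceeds the optimum by at most*

$$\gamma R_1=\gamma\,[r(V)+(V-1)h(b)].$$

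*(b) For every $\eta>0$, there is an admissible system with $h=0$, $1\le R_1\le1+\eta$ and $G^*\ge\gamma-\eta$, in which every schedule that tries harder has gain at most $\eta$. In particular, $\gamma$ is best possible in (a).*

*Proof.* (a) Let $p_t=P_t(s)$. Draw one rate $\xi$, taking $s_t$ with probability $p_ts_t$ for $1\le t\le V$, and $\underline s$ with the remaining probability $p_{V+1}$. Use $\xi$ in every slot.

A constant rate $\xi>0$ has expected service cost at most $c(\xi)/\xi$, and the rate $\underline s$ is free. Averaged over $\xi$, the service cost is therefore at most $\sum_tp_tc(s_t)$. By Lemma 1, the probability that the first $n$ attempts all fail is

$$\mathbb E(1-\xi)^n\le\Phi_n(s_1,\dots,s_n)+p_{n+1}\le\gamma+p_{n+1}.$$

The average loss is thus at most $L^*+\gamma\sum_nw_n=L^*+\gamma R_1$. Some value of $\xi$ does at least this well.

(b) Fix $n$ with $\Phi_n(a^{(n)})\ge\gamma-\eta$. Let $\mathcal S$ consist of $0$ and the entries of $a^{(n)}$. Put

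$$q(\rho)=\rho(1-\rho)^n,\qquad \kappa(\rho)=1-(1-\rho)^n,\qquad c(\rho)=\rho\,\kappa(\rho)=\rho-q(\rho).$$

All three functions are non-decreasing on $[0,\frac1{n+1}]$. For $V>n$, choose the reward so that $R_t=1+1/V$ for $t\le n$ and $R_t=1/V$ for $n<t\le V$. Then every schedule has

$$G(a)=\sum_{t\le n}P_tq(a_t)-\sum_{t>n}P_ta_t\kappa(a_t)+\frac{1-P_{V+1}}V.$$

Following $a^{(n)}$ and then idling shows that $G^*\ge\gamma-\eta$.

Now let $a$ try harder, and put $\rho=a_n$. If $\rho=0$, then $G(a)\le1/V$. Otherwise, for $t\le n$ we have $a_t\le\rho$ and $P_t\le P_{n+1}(1-\rho)^{t-n-1}$. Hence

$$\sum_{t\le n}P_tq(a_t)\le P_{n+1}\sum_{t\le n}\rho(1-\rho)^{t-1}=P_{n+1}\kappa(\rho).$$

For $t>n$ we have $a_t\ge\rho$, so

$$\sum_{t>n}P_ta_t\kappa(a_t)\ge(P_{n+1}-P_{V+1})\kappa(\rho).$$

It follows that

$$G(a)\le P_{V+1}+\frac1V\le\Big(1-\min_ta^{(n)}_t\Big)^{V-n}+\frac1V.$$

This is at most $\eta$ for large $V$. ∎

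Part (b) also shows that trying harder secures no positive fraction of the optimal gain. Letting $\eta\to0$ shows that its worst-case loss ratio is at least $1/(1-\gamma)>1.338$.

## VI. Future Work

We have not determined the worst-case loss ratio for trying harder. It lies between $1/(1-\gamma)$ and $2$. Likewise, Theorem 3 fixes the order $1/k$ but not its leading constant, and Theorems 1 and 2 do not fix the base of the exponential.

The lower bounds in Theorems 3(c) and 4 use two rates with no randomization inside a slot, as the model of [1] allows. Better guarantees may hold when $\mathcal S$ is an interval and $c$ is convex. It would also be useful to know whether the factor $1/2$ can always be attained by a policy that is monotone in the backlog too.

## VII. Conclusion

For jobs with decaying value, monotonicity in the backlog is the only general restriction on the submatrices of positive rates in an optimal policy. Simple behavior in the residual value survives in approximate form, and the right direction depends on the criterion. Giving up secures half of the optimal gain, and no monotone class can guarantee more. Trying harder stays within twice the optimal loss. With $k$ runs, both gaps have exact worst-case order $1/k$.
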